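\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=27mm]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\noindent Proof.}{\hspace*{\fill}$\Box$\medskip}
\newcommand{\Dl}{\Delta_{\rm loc}}

\begin{document}

\title{\bf Continua of Markov--Dubins Interpolating Curves}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
{\noindent\sf A Markov--Dubins interpolating curve is a shortest planar curve of bounded curvature which visits $N+1$ nodes in order and has given end directions. We show that such curves need not be isolated. For three nodes we give data whose global solutions form a one-parameter family, and we prove that three nodes admit infinitely many solutions only if the middle node is the centre of a turning circle common to both ends. For general $N$, with non-consecutive nodes allowed to coincide, we regard the length as a function of the headings at the nodes. The largest possible dimension of its set of local minimizers is exactly $\lfloor (N+1)/3\rfloor$. For global minimizers the largest possible dimension lies between $\lfloor (N+2)/4\rfloor$ and $\lfloor (2N+3)/7\rfloor$. Thus second-order sufficient conditions can fail at every global solution, in a number of directions proportional to $N$. The examples also show that an optimal curve can make more than a full turn on one circle between two straight segments.}
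\end{abstract}

\begin{verse}
{\em Key words}\/: {\sf Markov--Dubins path, Interpolation, Bounded curvature, Non-isolated minimizers, Three-point Dubins problem.}
\end{verse}
\begin{verse}
{\bf AMS subject classifications.} {\sf Primary 49K15, 53A04\ \ Secondary 65D05, 90C26}
\end{verse}

\section{Introduction}

We call a curve $z:[0,\ell]\to\mathbb R^2$ {\em admissible} if $\dot z=(\cos\theta,\sin\theta)$ for a real-valued Lipschitz function $\theta$, the {\em heading}, with $|\dot\theta|\le1$ almost everywhere. Any other curvature bound reduces to this one by scaling. Given nodes $p_0,\ldots,p_N$ and end headings $\theta_0,\theta_N$, the Markov--Dubins interpolation problem is
\[
\mbox{(P)}\left\{\begin{array}{rl}
\min & t_N\\[1mm]
\mbox{s.t.} & z:[0,t_N]\to\mathbb R^2 \mbox{ is admissible},\quad 0=t_0<t_1<\cdots<t_N\,,\\[1mm]
& z(t_i)=p_i\,,\quad i=0,\ldots,N\,,\\[1mm]
& \theta(0)\equiv\theta_0\,,\quad \theta(t_N)\equiv\theta_N \pmod{2\pi}\,.
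\end{array}\right.
\]
As in Kaya~\cite{Kaya}, the only assumption on the nodes is that $p_{i-1}\ne p_i$. The part of the curve from $p_{i-1}$ to $p_i$ is {\em stage} $i$. This paper asks how large the set of solutions of Problem~(P) can be.

\subsection{Existing results on the set of solutions}

Write $L$ and $R$ for left- and right-turning arcs of unit radius, $C$ for either, and $S$ for a straight segment. A subscript gives the length. Dubins' theorem~\cite{Dubins1957} (see also \cite{SusTan,Kaya2017}) says that two oriented points are joined by a shortest admissible curve, and that every such curve has type $CSC$, type $CCC$ with a middle arc longer than $\pi$, or a subword of these. Its arcs are shorter than $2\pi$. In particular, Problem~(P) has finitely many solutions when $N=1$.

For consecutive nodes at least $4$ apart, Goaoc, Kim and Lazard~\cite{GKL} reduce the interpolation problem to finitely many convex programs, using local strict convexity of the length as a function of the headings. For $N=2$, Sadeghi and Smith~\cite{SadSmi} treat well-separated nodes by inversive geometry, and Parlangeli, De Palma and Attanasi~\cite{PDA} use analytic geometry. Chen and Shima~\cite{CheShi} reduce the case $N=2$ to 18 types, and find the middle heading from the zeros of polynomials.

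Kaya~\cite{Kaya} studies arbitrary data through the maximum principle, and computes with a finite-dimensional program in the subarc lengths. His experiments return many candidate solutions, and he expects their number to grow exponentially with $N$. He leaves open the nature of the stationary solutions, and suggests second-order sufficient conditions as a way to settle it. We know of no earlier instance of Problem~(P) with infinitely many solutions, and of no nontrivial bound on the dimension of the solution set for arbitrary data.

\subsection{Contributions of this paper}

Theorem~\ref{three} gives three nodes for which the global solutions form a continuum. All of them are normal extremals, and all but two have type $CSC$ in both stages. So the results above cannot be improved to a finite list containing all solutions, or to a second-order sufficient condition valid at some solution of every instance. The same example contradicts the bound on the arc at a node in \cite[Proposition~2(a)]{Kaya}; see Remark~\ref{consequences}. Theorem~\ref{converse} shows that the geometry of this example is the only source of infinitely many solutions when $N=2$.

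For general $N$, let $F$ be the shortest length attainable with prescribed headings at the interior nodes. Let $\Dl(N)$ and $\Delta(N)$ be the largest dimensions, over all data with $N$ stages, of the sets of local and of global minimizers of $F$. Theorems~\ref{local} and~\ref{global} state that
\[
\Dl(N)=\Big\lfloor\frac{N+1}{3}\Big\rfloor
\qquad\mbox{and}\qquad
\Big\lfloor\frac{N+2}{4}\Big\rfloor\le\Delta(N)\le\Big\lfloor\frac{2N+3}{7}\Big\rfloor .
\]
The last two bounds agree for $N\le8$, but we do not determine $\Delta(N)$ for every $N$. Our examples of dimension two or more visit one point several times.

Section~\ref{formulation} introduces $F$ and collects facts about single stages. Section~\ref{threenodes} deals with three nodes, and Section~\ref{dimension} with any number of nodes. Section~\ref{conclusion} lists what remains open.

\section{Heading Formulation and a Maximum Principle}
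\label{formulation}

Put $T(\theta):=(\cos\theta,\sin\theta)$ and $n(\theta):=(-\sin\theta,\cos\theta)$. The {\em turning} of an admissible curve is the real number $\Theta:=\theta(\ell)-\theta(0)$. Its {\em left centre} is $c(t):=z(t)+n(\theta(t))$. Its {\em mirror image} is obtained by reflecting it in a line and traversing it backwards. This preserves length and turning, and reverses the order of the letters in its type.

Let $d_i(x,y)$ be the length of a shortest curve from $(p_{i-1},x)$ to $(p_i,y)$, and define
\[
F(\theta_1,\ldots,\theta_{N-1}):=\sum_{i=1}^N d_i(\theta_{i-1},\theta_i)
\]
on the torus $(\mathbb R/2\pi\mathbb Z)^{N-1}$. The global minimizers of $F$ are the heading vectors of the solutions of (P), which exist by the Arzel\`a--Ascoli theorem. Each minimizer corresponds to finitely many solutions. We shall often use the fact that a piece of a solution is optimal for its own nodes and oriented end points.

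The function $F$ may be discontinuous. However, each $d_i$ is a minimum of sums of three bounded lengths subject to analytic equations. Hence $F$ and its sets of local and global minimizers are globally subanalytic, and these sets have a dimension. By cell decomposition~\cite{DriMil}, if such a set is infinite then its dimension is positive. Moreover, if its dimension is $k$, then it contains a connected $k$-dimensional ${\cal C}^1$ manifold $Z$ on which each $d_i$ is realized by curves of one fixed type, with positive ${\cal C}^1$ subarc lengths. After shrinking $Z$, each differential $d\theta_i$ vanishes either everywhere or nowhere on $Z$. We call node $i$ {\em fixed} or {\em moving} accordingly, and we call $Z$ a {\em patch}. The two end nodes are fixed.

The maximum principle for (P) reads as follows; see \cite{ClaVin,DmiKag} and \cite[Section~2]{Kaya}. For every solution there are constants $\lambda_0\ge0$, $\rho_i\ge0$, $\phi_i$ and a continuous function $\lambda_3$ such that $(\lambda_0,\rho_1,\ldots,\rho_N)\ne0$ and, in stage $i$,
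\begin{equation}\label{PMP}
\dot\lambda_3=\rho_i\sin(\theta-\phi_i)\,,\qquad
|\lambda_3|=\lambda_0+\rho_i\cos(\theta-\phi_i)\,,\qquad
\dot\theta\,\lambda_3=-|\lambda_3|\ \mbox{ a.e.}
\end{equation}
Thus $\lambda_3$ vanishes at every switching point and along every segment, and $\rho_i=\lambda_0$ if stage $i$ contains a segment.

The next three lemmas are elementary. The first is the inequality behind the usual length formula for $LSL$ curves. The second rests on Schwarz's chord inequality and on the known rigidity of short curves~\cite{Dubins1961,AyaRub}. In the third, the first variation and the restriction on the outer arcs of a $CCC$ curve are standard; compare \cite{GKL,SusTan}.

\begin{lemma}[Centre Inequality]\label{centre}
Every admissible curve satisfies $\ell\ge\Theta+\|c(\ell)-c(0)\|$. The inequality is strict if the curve contains an $R$-subarc.
\end{lemma}
\begin{proof}
We have $\dot c=(1-\dot\theta)\,T(\theta)$, so the path traced by $c$ has length $\ell-\Theta$. Along an $R$-subarc this path is not straight.
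\end{proof}

\begin{lemma}[Short and Long Stages]\label{short}
Let the end points of an admissible curve be $2\sin(\gamma/2)$ apart, where $0<\gamma\le\pi/3$. Then the curve is either {\em short}, meaning $\ell\le\gamma$, or {\em long}, meaning $\ell\ge2\pi-\gamma$. At each end of a short curve the heading differs from the direction of the chord by at most $\gamma/2$. If equality holds at one end, the curve is an arc $C_\gamma$.
\end{lemma}
\begin{proof}
If $\ell\le2\pi$, the projection of the chord on $T(\theta(\ell/2))$ is at least $\int_0^\ell\cos(t-\ell/2)\,dt=2\sin(\ell/2)$. This gives the dichotomy.

Let a short curve run from $(0,0)$ to $(d,0)$, with $d=2\sin(\gamma/2)$. Some tangent is horizontal, and it points to the right because $\ell<\pi/2$. Hence we may take $|\theta|\le\pi/3$, and the curve is a graph over $[0,d]$. As a function of the abscissa $x$, the quantity $v:=\sin\theta$ is $1$-Lipschitz, and $\int_0^d v/\sqrt{1-v^2}\,dx=0$. If $v(0)\ge d/2$, then $v(x)\ge d/2-x$. The integrand is odd and increasing in $v$, so $v(x)=d/2-x$ for all $x$, and the curve is $R_\gamma$. The other cases are symmetric.
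\end{proof}

\begin{lemma}[Dependence on the End Headings]\label{twist}
Let $p\ne p'$.
\begin{itemize}
\item[(a)] If the heading at one end is prescribed, only finitely many curves with at most two subarcs, and no arc of length $2\pi$ or more, join $p$ to $p'$.
\end{itemize}
Suppose that a shortest curve from $(p,x_0)$ to $(p',y_0)$ has three subarcs of positive length. For $(x,y)$ near $(x_0,y_0)$ there is a unique nearby curve of the same type from $(p,x)$ to $(p',y)$. Its length $D(x,y)$ is analytic, and the following hold.
\begin{itemize}
\item[(b)] At $(x_0,y_0)$, $D_x<0$ if the first arc is $L$, and $D_y>0$ if the last arc is $L$. The signs are opposite for $R$.
\item[(c)] Neither $y\mapsto D_x(x_0,y)$ nor $x\mapsto D_y(x,y_0)$ is constant on an interval.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Say that the heading at $p$ is prescribed. The second subarc lies on a tangent from $p'$ to one of two given circles, or on a unit circle through $p'$ which touches a given line or one of those circles. There are finitely many of each.

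For the rest, reflect so that the first arc is $L$. Let $\varepsilon=1$ if the last arc is $L$, and $\varepsilon=-1$ otherwise. The vector from the centre of the first arc to that of the last is $w=p'+\varepsilon n(y)-p-n(x)$. Let $\psi$ be the heading at the midpoint of the middle subarc. Denote the length of this subarc by $s$ if it is a segment, and by $2h\in(\pi,2\pi)$ if it is an arc. With headings continued along the curve,
\begin{align}
CSC:\quad & w=s\,T(\psi)+(\varepsilon-1)\,n(\psi)\,, & D&=(\psi-x)+s+\varepsilon(y-\psi)\,,\label{CSC}\\
CCC:\quad & w=4\sin h\;T(\psi)\,, & D&=y-x+4h\,.\label{CCC}
\end{align}
The inverse function theorem gives $(s,\psi)$, or $(h,\psi)$, as an analytic function of $w$. Differentiating and taking the inner product of $dw$ with $T(\psi)$, we get
\[
D_x=-\big(1-P\cdot T(x)\big)\,,\qquad D_y=\varepsilon\big(1-P\cdot T(y)\big)\,,
\]
where $P=T(\psi)$ for $CSC$ and $P=T(\psi)/\cos h$ for $CCC$. Since curves can be traversed backwards, it suffices to prove one of the two statements in each of (b) and (c).

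(b) Let $\beta$ be the length of the last arc. For $CSC$, $\varepsilon D_y=1-\cos\beta>0$. For $CCC$, $D_y=1-\cos(\beta-h)/\cos h$, which is positive if $\beta<2h$. Suppose that $\beta\ge2h$. Then for small $\tau>0$ the interior of the curve contains a piece $L_\tau R_{2h}L_{2h-\tau}$, of zero turning. Taking the headings of this piece in reverse order changes neither its length nor its oriented end points. This yields a shortest curve of type $LRLRL$, contrary to Dubins' theorem.

(c) Suppose that $P\cdot T(x_0)$ is constant as $y$ varies. For $CSC$ this makes $\psi$ constant. Then $n(\psi)\cdot n(y)$ is constant by \eqref{CSC}, which is absurd. For $CCC$, rotate so that $x_0=0$, and write $w=(b_1-\sin y,\,b_2+\cos y)$ and $r=\|w\|=4\sin h$. Since $P=w/(r\cos h)$, there is a constant $\kappa>0$ with
\[
(b_1-\sin y)^2=\kappa\,r^2(16-r^2)\,.
\]
Both sides are trigonometric polynomials, so this holds for all real $y$. The second harmonics give $b_1b_2=0$ and $4\kappa(b_2^2-b_1^2)=1$, whence $b_1=0$. Putting $y=0$ and $y=\pi$ shows that both $|b_2+1|$ and $|b_2-1|$ belong to $\{0,4\}$, which is impossible.
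\end{proof}

\section{Continua of Interpolating Curves through Three Nodes}
\label{threenodes}

Let $O$ be the origin and $q(\chi):=-n(\chi)=(\sin\chi,-\cos\chi)$. The oriented points $(q(\chi),\chi)$ are exactly those with left centre $O$. For $\sigma>0$, let (P$_\sigma$) be Problem~(P) with
\[
(p_0,\theta_0)=(q(0),0)\,,\qquad p_1=O\,,\qquad (p_2,\theta_2)=(q(3\pi+\sigma),\,3\pi+\sigma)\,.
\]
Consider the curves
\begin{equation}\label{family}
z_\tau:\quad L_\tau\,S_1\,L_{3\pi/2}\ |\ L_{3\pi/2}\,S_1\,L_{\sigma-\tau}\,,\qquad 0\le\tau\le\sigma\,,
\end{equation}
starting at $(q(0),0)$. The first segment moves the left centre from $O$ to $T(\tau)$, and the second moves it back. At the bar the position is $T(\tau)-n(\tau+3\pi/2)=O$. So every $z_\tau$ is feasible for (P$_\sigma$), with length $2+3\pi+\sigma$. We call the piece $S_1L_{3\pi}S_1$ the {\em excursion}. Changing $\tau$ rotates the excursion about $O$.

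\begin{lemma}[Reaching the Centre]\label{reach}
Consider a shortest curve from $(q(0),0)$ to $(O,y)$, for any $y$, and put $\delta:=\arcsin(1/4)$.
\begin{itemize}
\item[(a)] Its length satisfies $\ell\ge5\pi/3$.
\item[(b)] If it has no $R$-subarc, it is $L_\tau S_1L_{3\pi/2}$ for some $\tau\ge0$. If it has type $LRL$, it is $L_\tau R_{2\pi-2\delta}L_{\pi/2-\delta}$ for some $\tau$.
\item[(c)] If $\Theta\le2$, then $\ell\ge4\pi/3+\sqrt7$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) The initial heading is perpendicular to the chord. Apply Lemma~\ref{short} with $\gamma=\pi/3$.

(b) In both cases $w=n(y)$. So \eqref{CSC} and \eqref{CCC} give $s=1$ and $h=\pi-\delta$, respectively, and $y-\psi\equiv-\pi/2$.

(c) Note that $4\pi/3+\sqrt7<7$. We go through the six types, allowing subarcs of length zero in $CSC$. By (b), type $LSL$ has $\Theta>2$, and type $LRL$ has $\ell\ge5\pi/2-3\delta>7$. Type $LSR$ does not occur, since it needs $\|w\|\ge2$ while here $\|w\|=1$. For $RLR$ the first centre is $(0,-2)$ and the last is at distance $1$ from $O$, so $4\sin h\le3$. Hence
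\[
\ell=4h-\Theta\ge4\pi-4\arcsin(3/4)-2>7\,.
\]

There remain the curves $R_\tau S_sC_\beta$. After the first arc the position is $(\sin\tau,\cos\tau-2)$ and the heading is $-\tau$. The coordinates of $O$ in the moving frame there give
\begin{equation}\label{RSC}
s+\sin\beta=-2\sin\tau\,,\qquad \varepsilon(1-\cos\beta)=2\cos\tau-1\,,
\end{equation}
where $\varepsilon=\pm1$ is the signed curvature of the last arc. If $\varepsilon=1$, then $\cos\tau\ge1/2$ and $\cos\beta\ge0$. In this case $\tau\le\pi/3$ would force $\beta\ge3\pi/2$, and so $\Theta=\beta-\tau>2$. Therefore $\tau\ge5\pi/3$. If $\varepsilon=-1$, then $|\cos\tau|\le1/2$, so $|2\sin\tau|\ge\sqrt3$. The first equation then forces $\sin\tau<0$, and so $\tau\ge4\pi/3$. In either case the curve is at $(-\sqrt3/2,-5/2)$ at time $4\pi/3$. This point is at distance $\sqrt7$ from $O$.
\end{proof}

\begin{theorem}[A Continuum of Interpolating Curves]\label{three}
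If $0<\sigma<\sqrt7-2$, then the global solutions of {\em (P$_\sigma$)} are exactly the curves $z_\tau$, $0\le\tau\le\sigma$.
\end{theorem}
\begin{proof}
A solution has length $\ell\le2+3\pi+\sigma$ and turning $\Theta\equiv3\pi+\sigma\pmod{2\pi}$. Lemma~\ref{reach} applies to its first stage and to a mirror image of its second stage. If $\Theta\le\pi+\sigma$, then one stage has turning less than $2$, and
\[
\ell\ge(4\pi/3+\sqrt7)+5\pi/3=3\pi+\sqrt7>2+3\pi+\sigma\,,
\]
a contradiction. So $\Theta\ge3\pi+\sigma$. In each stage the left centre is displaced by a distance of exactly $1$. Lemma~\ref{centre} therefore gives $\ell\ge\Theta+2\ge2+3\pi+\sigma$. Equality holds throughout, so there is no $R$-subarc, and the solution is some $z_\tau$ by Lemma~\ref{reach}(b). All the $z_\tau$ have the same length.
\end{proof}

\noindent{\bf Example.} Take the oriented end points $(0,-1,0)$ and $(-\sin\frac12,\cos\frac12,\pi+\frac12)$, and the interior node $(0,0)$. The optimal length is $3\pi+5/2\approx11.924777960769$. With columns ordered $L,R,S,L,R$ as in \cite{Kaya}, the optimal subarc lengths can be written as
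\[
\Xi=\left[\begin{array}{ccccc}\tau&0&1&3\pi/2&0\\ 3\pi/2&0&1&1/2-\tau&0\end{array}\right],\qquad 0\le\tau\le1/2\,.
\]

\begin{remark}\label{consequences}\rm
The curves $z_\tau$ satisfy \eqref{PMP} with $\lambda_0=\rho_1=\rho_2=1$ and $\lambda_3=\cos(\theta-\psi_i)-1$, where $\psi_i$ is the heading of the segment in stage $i$. So they are normal. None of them is a strict local minimizer, so none satisfies a second-order condition that implies strict minimality.

Proposition~2(a) of \cite{Kaya} asserts that, when two consecutive stages of a solution have type $CSC$, the arc leading to their common node is shorter than $\pi$. In \eqref{family} it has length $3\pi/2$. The argument in \cite{Kaya} discards every curve containing a full circle. In $z_\tau$, however, each subarc of length $2\pi$ contains the only visit to $O$, and cannot be removed. The midpoint property of \cite[Proposition~2(b)]{Kaya} and \cite{GKL} does hold for $z_\tau$.
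\end{remark}

\begin{theorem}[Necessity of the Concentric Configuration]\label{converse}
Let $N=2$, and suppose that {\em (P)} has infinitely many solutions. Then an isometry of the plane takes {\em (P)} to {\em (P$_\sigma$)} for some $\sigma\in(0,2\pi)$, and all the curves $z_\tau$, $0\le\tau\le\sigma$, are solutions.
\end{theorem}
\begin{proof}
Put $p_1=O$ and take a one-dimensional patch of global minimizers, which is an interval of headings $y$ at $O$. The length and the turning $\Theta$ are constant on it. By Lemma~\ref{twist}(a), both stages have three subarcs. By Lemma~\ref{twist}(b), the two arcs at $O$ turn the same way. After a reflection they turn left, about the centre $n(y)$.

Let $A_1$ and $A_2$ be the centres of the first and last arcs of the whole curve, and put $r_j:=\|n(y)-A_j\|$. Then $r_j^2$ is a trigonometric polynomial in $y$ of degree at most one, and it is constant only if $A_j=O$. If stage $j$ has type $CSC$, then $s_j^2=r_j^2$ or $s_j^2=r_j^2-4$. If it has type $CCC$, then
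\begin{equation}\label{cos2h}
\cos2h_j=1-\frac{r_j^2}{8}=\frac{7-\|A_j\|^2}{8}+\frac{A_j\cdot n(y)}{4}\,.
\end{equation}

(i) {\em The total length $\Sigma$ of the segments is constant.} Let $\Gamma$ be the total length of the arcs. By \eqref{CSC} and \eqref{CCC}, $\Sigma$ and $e^{\mathrm i\Gamma}$ are algebraic over $\mathbb C(e^{\mathrm iy})$. Since $\Sigma+\Gamma$ is constant, so is $e^{\mathrm i\Sigma}$ algebraic over this field. Hence $\Sigma$ and $e^{\mathrm i\Sigma}$ satisfy a nontrivial polynomial relation over $\mathbb C$. The exponential function is transcendental, so $\Sigma$ is constant.

(ii) {\em Either $A_1=A_2=O$, or both stages have type $LRL$ and}
\begin{equation}\label{seven}
A_2=-A_1\,,\qquad \|A_1\|=\sqrt7\,,\qquad 2h_1+2h_2=3\pi\,.
\end{equation}
If both stages have type $CSC$, then $s_1=(\Sigma^2+s_1^2-s_2^2)/(2\Sigma)$ is a trigonometric polynomial whose square has degree at most one. So $s_1$ and $s_2$ are constant, and $A_1=A_2=O$.

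If exactly one stage, say the first, has type $CSC$, then $s_1$ is constant. So $A_1=O$ and $r_1=1$, and the stage has type $LSL$. The total length is $\Theta+1+4h_2$. Hence $h_2$ is constant and $A_2=O$.

If both stages have type $CCC$, the total length is $\Theta+4h_1+4h_2$, so $K:=2h_1+2h_2\in(2\pi,4\pi)$ is constant. Unless $A_1=A_2=O$, neither $h_j$ is constant. Suppose that $\sin K\ne0$. The identity $\cos2h_2=\cos K\cos2h_1+\sin K\sin2h_1$ then shows that $e^{2\mathrm ih_1}$ is a trigonometric polynomial of degree one. Having modulus one, it is a multiple of $e^{\pm\mathrm iy}$. By \eqref{cos2h} this requires both $\|A_1\|^2=7$ and $\|A_1\|=4$, which is impossible. So $K=3\pi$ and $\cos2h_2=-\cos2h_1$, and \eqref{cos2h} gives \eqref{seven}.

(iii) {\em Curves satisfying \eqref{seven} are not optimal.} Rotate so that $A_1=(-\sqrt7,0)$. By \eqref{CCC}, the first arc ends with heading $\alpha_1=\psi_1+h_1$ modulo $2\pi$, where
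\[
|\psi_1|\le\arcsin\frac1{\sqrt7}<0.4\,,\qquad h_1-\frac\pi2=\arccos\frac{r_1}{4}\ge\arccos\frac{\sqrt7+1}{4}>0.4\,.
\]
So $\alpha_1\in(\pi/2,3\pi/2)$. By mirror symmetry, the last arc begins with heading $-\alpha_2$, where $\alpha_2\in(\pi/2,3\pi/2)$. Let $\mu$ be the length of the arc through $O$. Then $\alpha_1-3\pi+\mu\equiv-\alpha_2\pmod{2\pi}$, and therefore $\mu+\alpha_1+\alpha_2\ge3\pi$. The piece between the first and last arcs thus has length $3\pi+\mu\ge6\pi-\alpha_1-\alpha_2$.

Put $\omega:=\pi/4-\arctan(1/\sqrt7)<1/2$, so that $2T(\omega)-2n(\omega)=(\sqrt7,-1)$. By \eqref{CSC}, the curve
\[
L_{2\pi+\omega-\alpha_1}\,S_2\,R_{2\omega}\,S_2\,L_{2\pi+\omega-\alpha_2}
\]
has the same oriented end points as that piece. Its $R$-subarc has centre $(0,-1)$ and midpoint $O$. Its length, $4\pi+4+4\omega-\alpha_1-\alpha_2$, is smaller.

(iv) {\em If $A_1=A_2=O$, then neither stage has type $LRL$.} Up to mirror image, each stage is one of the two curves in Lemma~\ref{reach}(b). Delete the first and last arcs of the solution, and rotate so that the remaining piece starts at $(q(0),0)$.

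If both stages have type $LRL$, this piece ends at $(q(3\pi+2\delta),3\pi+2\delta)$ and has length $5\pi-6\delta>14$. The excursion followed by $L_{2\delta}$ has the same oriented end points and length less than $12$.

If exactly one stage has type $LRL$, the piece ends at $(q(\delta),\delta)$ and has length $1+4\pi-3\delta>12.8$. Put $\eta:=\arccos(3/4)$. The curve $R_\eta L_{\pi+2\eta}R_\eta$, whose outer centres are $(0,-2)$ and $(0,1)$, joins $(q(0),0)$ to $(O,\pi)$. Follow it by its mirror image in the vertical axis, and then by $L_\delta$. This gives a competitor of length $2\pi+8\eta+\delta<12.4$.

Hence the solutions on the patch have the form \eqref{family} for some $\sigma>0$. All the $z_\tau$ are then solutions, having equal length. Finally $\sigma<2\pi$, since otherwise a full circle could be removed from the last arc of $z_0$.
\end{proof}

\section{Dimension of the Sets of Local and Global Minimizers}
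\label{dimension}

\subsection{Chains of excursions}

Fix $\sigma:=1/25$ and $\gamma:=1/100$. Let $k\ge1$ and $m\in\{1,2\}$, and put $\chi_j:=(j-1)(3\pi+\sigma+m\gamma)$. For $j=1,\ldots,k$ in turn, list the nodes
\[
q(\chi_j)\,,\qquad O\,,\qquad q(\chi_j+3\pi+\sigma)\,,
\]
followed by $q(\chi_j+3\pi+\sigma+\gamma)$ if $m=2$ and $j<k$. Prescribe the end headings $0$ and $\chi_k+3\pi+\sigma$. We call the resulting problem (P$_{k,m}$). It has $N=2k+m(k-1)$ stages.

The two stages at a visit to $O$ form a {\em cell}. The $m$ stages between two consecutive cells form a {\em bridge}; each has a chord of length $2\sin(\gamma/2)$. For $\tau\in[0,\sigma]^k$, let $z_\tau$ consist of a rotated copy of $z_{\tau_j}$ in cell $j$ and of $L_{m\gamma}$ on each bridge. All these curves have turning $\Theta^*:=k(3\pi+\sigma)+(k-1)m\gamma$ and length $\Theta^*+2k$. The heading at the $j$th visit to $O$ is $\chi_j+\tau_j+3\pi/2$, so their heading vectors form a $k$-dimensional cube. Put $Q:=(\gamma/2,\sigma-\gamma/2)^k$.

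\begin{proposition}[A Cube of Local Minimizers]\label{loccube}
In {\em (P$_{k,1}$)}, the heading vector of $z_\tau$ is a local minimizer of $F$ for every $\tau\in Q$.
\end{proposition}
\begin{proof}
(i) Consider a feasible curve with turning $\Theta^*$ and short bridges, whose headings at $O$ are $\chi_j+\tau'_j+3\pi/2$ for some $\tau'\in Q$. We claim that its length is at least $\Theta^*+2k$. By Lemma~\ref{centre}, it suffices to show that the polygon of its left centres at the nodes has length at least $2k$. The first and last edges have length $1$. So it suffices to show that the three edges between consecutive visits to $O$ have total length at least $2$.

Rotate so that the bridge after cell $j$ runs from $q(-\gamma/2)$ to $q(\gamma/2)$. By Lemma~\ref{short}, its end headings $x,y$ lie in $[-\gamma/2,\gamma/2]$. The four left centres in question are
\[
-T(-\alpha)\,,\qquad n(x)-n(-\gamma/2)\,,\qquad n(y)-n(\gamma/2)\,,\qquad T(\beta)\,,
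\]
where $\alpha:=\gamma/2+\sigma-\tau'_j$ and $\beta:=\gamma/2+\tau'_{j+1}$ lie in $(\gamma,\sigma)$. Project the three edges on $T(-\alpha)$, $T(0)$ and $T(\beta)$, respectively. Their total length is at least
\[
2+\int_{-\gamma/2}^{x}\big(\cos u-\cos(\alpha+u)\big)\,du+\int_y^{\gamma/2}\big(\cos u-\cos(\beta-u)\big)\,du\,.
\]
Both integrands are nonnegative, which proves the claim.

(ii) Each stage of $z_\tau$ is the only shortest curve between its oriented end points. This follows from Theorem~\ref{three} for the cells and from Lemma~\ref{short} for the bridges. In particular, $F=\Theta^*+2k$ at the heading vector of $z_\tau$.

Suppose that $F<\Theta^*+2k$ along a sequence converging to this vector, and take curves realizing these values. Their stages have bounded lengths and $1$-Lipschitz headings. Along a subsequence, the stage lengths converge and the headings converge uniformly. The limit curve has the node headings of $z_\tau$ and is no longer than $z_\tau$, so it is $z_\tau$. Hence the bridges are eventually short. The turning is prescribed modulo $2\pi$, so it eventually equals $\Theta^*$. Since $Q$ is open, this contradicts (i).
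\end{proof}

\begin{proposition}[A Cube of Global Minimizers]\label{globcube}
The global solutions of {\em (P$_{k,2}$)} are exactly the curves $z_\tau$, $\tau\in[0,\sigma]^k$.
\end{proposition}
\begin{proof}
Take any feasible curve. The two chords of a bridge differ in direction by $\gamma$. If both stages of the bridge are short, the heading at its middle node is within $\gamma/2$ of both chord directions. So equality holds in Lemma~\ref{short}, and the bridge is the arc $L_{2\gamma}$ with centre $O$.

Call an end of a cell {\em free} if the adjacent bridge stage is long. Call it {\em loose} if that stage is short but the other stage of the same bridge is long. Call all other ends, including the two ends of the curve, {\em clamped}. At a clamped end $q(\chi)$ the heading is $\chi$. At a loose end $q(\chi)$ it is within $\gamma$ of $\chi$. In both cases it differs from the radial directions by more than $\pi/6$. So the cell stage at that end has length at least $5\pi/3$, by Lemma~\ref{short}.

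Put $G:=2+3\pi+\sigma$. Give each free end the weight $f$, each loose end the weight $g$, and each clamped end the weight $0$, where
\[
f:=G-1-5\pi/3\,,\qquad g:=G-10\pi/3\,.
\]
Both are positive. The length of a cell is at least $G$ minus the weights of its ends, as the following lower bounds show:
\[
\begin{array}{ll}
G & \mbox{if both ends are clamped, by Theorem~\ref{three};}\\
10\pi/3=G-g & \mbox{if no end is free and some end is loose;}\\
1+5\pi/3=G-f & \mbox{if exactly one end is free;}\\
2>G-2f & \mbox{if both ends are free.}
\end{array}
\]
A bridge with one long stage adjoins one free and one loose end. Its length exceeds $2\gamma$ by at least
\[
2\pi-3\gamma>3+\pi+2\sigma=f+g\,,
\]
since $2\sigma+3\gamma=0.11<\pi-3$. A bridge with two long stages adjoins two free ends, and its length exceeds $2\gamma$ by at least $4\pi-4\gamma>2f$.

Adding up, the curve has length at least $kG+2(k-1)\gamma=\Theta^*+2k$. Equality holds exactly when every bridge is $L_{2\gamma}$ and every cell is a copy of a solution in Theorem~\ref{three}.
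\end{proof}

\begin{remark}\label{padding}\rm
We may insert any number of further nodes on the last arc, within arc length $\gamma/2$ of its end. The curves $z_\tau$, $\tau\in Q$, remain feasible. The new function $F$ is at least the old one, with equality at these curves. So they remain local minimizers for $m=1$ and global minimizers for $m=2$. Hence $\Dl(N)\ge k$ for $N\ge3k-1$, and $\Delta(N)\ge k$ for $N\ge4k-2$.
\end{remark}

\subsection{Upper bounds}

A {\em block} of a patch is a maximal run of consecutive moving nodes.

\begin{lemma}[Separation of Independent Blocks]\label{blocks}
A $k$-dimensional patch of local minimizers of $F$ has $k$ blocks such that at least two nodes lie between any two of them.
\end{lemma}
\begin{proof}
(i) {\em The differentials $d\theta_{i-1}$ and $d\theta_i$ are everywhere dependent on the patch $Z$.} Otherwise $x=\theta_{i-1}$ and $y=\theta_i$ belong to a local coordinate system on $Z$. Let $U$ and $V$ be the total lengths of the stages before and after stage $i$. Given a point of $Z$, we may replace its first $i-1$ headings by those of a nearby point of $Z$ with the same $x$. This changes only the term $U$ in $F$. So the restriction of $U$ to a level set of $x$ has a local minimum at every point. Hence, locally, $U$ depends only on $x$. Likewise $V$ depends only on $y$, and $F$ is constant on $Z$. Thus
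\[
d_i(x,y)=\mbox{const}-U(x)-V(y)
\]
on an open set. By Lemma~\ref{twist}(a), stage $i$ has three subarcs, so $d_i=D$ there. Then $D_x$ does not depend on $y$, contrary to Lemma~\ref{twist}(c).

(ii) {\em If the interior node $i$ is fixed, then $d\theta_{i-1}$ and $d\theta_{i+1}$ are everywhere dependent.} Suppose not. By Lemma~\ref{twist}(a), stages $i$ and $i+1$ have three subarcs. Their analytic lengths $D^i$ and $D^{i+1}$ bound $d_i$ and $d_{i+1}$ from above, with equality on $Z$. Local minimality with respect to $\theta_i$ therefore gives
\[
D^i_y(\theta_{i-1},\theta_i)=-D^{i+1}_x(\theta_i,\theta_{i+1})\quad\mbox{on } Z\,.
\]
Varying $\theta_{i-1}$ with $\theta_{i+1}$ constant contradicts Lemma~\ref{twist}(c).

At any point of $Z$ we can choose $k$ nodes with independent differentials. By (i) they lie in different blocks. By (i) and (ii), no two of these blocks are separated by a single node.
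\end{proof}

\begin{theorem}[Dimension of the Set of Local Minimizers]\label{local}
For every $N\ge1$, $\Dl(N)=\lfloor(N+1)/3\rfloor$.
\end{theorem}
\begin{proof}
By Lemma~\ref{blocks}, a patch of dimension $k\ge1$ needs $N-1\ge k+2(k-1)$ interior nodes. Remark~\ref{padding} gives the matching lower bound.
\end{proof}

For global minimizers we can say more, because an excursion can be rotated to the end of its range without losing optimality. We shall use a theorem of Kim and Cheong~\cite[Theorem~1]{KimChe}: any two oriented points at distance $d$ are joined by an admissible curve of length at most $d+7\pi/3$.

\begin{lemma}[Non-optimality of a One-Stage Bridge]\label{onebridge}
In a patch of global minimizers, two blocks of one node each cannot be separated by exactly two nodes.
\end{lemma}
\begin{proof}
Suppose that they are. Let $p$ and $p'$ be the two nodes between them, and let $X$ be the stage from $p$ to $p'$. Both neighbours of each of the two moving nodes are fixed. By Theorem~\ref{converse}, the two stages at each of these moving nodes may be replaced by a congruent copy of any curve in a family \eqref{family}, and the whole curve remains a solution. We apply \eqref{PMP} to the three stages from one moving node to the other. The two outer stages contain segments, so $\rho_1=\rho_3=\lambda_0$. Hence $(\lambda_0,\rho_2)\ne0$.

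Suppose first that $X$ is a segment. Choose the first excursion so that it is followed by an arc of length $\beta\in(0,2\pi)$ ending at $p$. All the $\rho_i$ equal $\lambda_0$, so $\lambda_0>0$. The first stage gives $|\lambda_3|=\lambda_0(1-\cos\beta)>0$ at $p$, whereas $\lambda_3=0$ on $X$. This is a contradiction, so $X$ contains an arc.

Now let the first excursion end at $p$ and the second begin at $p'$. For this solution $\lambda_3$ vanishes at both ends of $X$. Along any maximal arc of $X$, the function $\lambda_0+\rho_2\cos(\theta-\phi_2)$ is therefore nonnegative and vanishes at both ends. As $\lambda_0\ge0$ and $(\lambda_0,\rho_2)\ne0$, the arc has length at least $\pi$. So $X$ contains a semicircle, and its length is at least $\|p-p'\|+\pi-2$. The two excursions and $X$ together have length at least
\begin{equation}\label{old}
\|p-p'\|+2+7\pi>\|p-p'\|+23.9\,.
\end{equation}

An excursion starting at $(q(0),0)$ ends at the point $(0,1)$. Put $\zeta:=\arctan(4/3)$. By \eqref{RSC}, the curve $R_{2\pi-\zeta}S_1L_{\pi/2-\zeta}$ joins $(q(0),0)$ to $(O,\pi/2)$. Followed by $S_1$, it also ends at $(0,1)$, with total length $2+5\pi/2-2\zeta<8.1$. Replace the first excursion by a copy of this curve and the second by a copy of its mirror image. The new curves visit the same nodes and keep the outer oriented end points, but have different headings at $p$ and $p'$. Join these headings by the theorem of Kim and Cheong. The total length is less than
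\[
\|p-p'\|+16.2+7\pi/3<\|p-p'\|+23.6\,.
\]
In view of \eqref{old}, this contradicts optimality.
\end{proof}

\begin{theorem}[Dimension of the Set of Global Minimizers]\label{global}
For every $N\ge1$,
\[
\lfloor(N+2)/4\rfloor\le\Delta(N)\le\lfloor(2N+3)/7\rfloor\,.
\]
\end{theorem}
\begin{proof}
The lower bound is in Remark~\ref{padding}. For the upper bound, take a patch of global minimizers of dimension $k\ge1$. Let the blocks of Lemma~\ref{blocks} have $b_1,\ldots,b_k$ nodes, in order, and let $g_j\ge2$ nodes lie between blocks $j$ and $j+1$. By Lemma~\ref{onebridge}, $b_j+2g_j+b_{j+1}\ge7$. Summing over $j$ and adding $b_1+b_k\ge2$, we get
\[
2(N-1)\ge2\sum_j b_j+2\sum_j g_j\ge7(k-1)+2\,,
\]
that is, $k\le(2N+3)/7$.
\end{proof}

\section{Conclusion and Open Problems}
\label{conclusion}

The Markov--Dubins problem has finitely many solutions, but one interior node can produce a continuum (Theorem~\ref{three}), and does so only in the concentric configuration (Theorem~\ref{converse}). With $N$ stages, the worst-case dimension grows linearly in $N$. It is known exactly for local minimizers of $F$ (Theorem~\ref{local}), and it grows at a strictly smaller rate for global minimizers (Theorem~\ref{global}).

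The first case not decided by Theorem~\ref{global} is whether $\Delta(9)$ equals $2$ or $3$. A natural next step is an analogue of Theorem~\ref{converse} for blocks of two moving nodes. We have also not found the largest $\sigma$ for which the curves \eqref{family} are optimal.

Finally, each of our continua of global solutions has two consecutive nodes exactly one turning radius apart. Theorem~\ref{converse} shows that this is necessary when $N=2$. We do not know whether it is necessary for every $N$.

\end{document}
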